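# IMPLICIT ENUMERATION CAN BE ALMOST COMPLETE

Claude

*Autonomous unpublished manuscript*

## Lower Bounds for T-Sets and Cutting Planes in Linear Two-Level and Mixed 0–1 Programming

## 1. INTRODUCTION

Exact methods for linear two-level programming try to dispose of most behavioral bases without visiting them. This paper gives problems on which a wide class of such methods must do almost as much work as a visit to every basis. The problems are described in Section 2. Section 3 defines the class of methods and proves the lower bounds. An algorithm that nearly attains the bound for linear cuts appears in Section 4, and the limits of the results are discussed in Section 5. Section 6 works a small example, and Section 7 concludes.

Candler and Townsley [1] search the behaviorally optimal bases (BOBs) by collecting *T-sets*. These are sets of activities of which any better basis must contain one. They close by conjecturing that attention to the tightness of these sets could improve the search substantially. Later methods use much stronger necessary conditions, including disjunctive cuts, inequalities from duality, products of restraints and semidefinite cuts [3–10]. The question behind the conjecture is how much such conditions can be guaranteed to save.

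We give explicit problems with $2^N$ BOBs, unique behavioral responses and data of length polynomial in $N$. Their optimal value is 0. If the policy maker controlled all variables, the value would be 1. Call a *step* the deduction of an inequality from two known ones; one linear program accounts for polynomially many steps. To prove *any* upper bound below 1:

i) A search by T-sets needs $2^N$ of them, however tight they are (Theorem 1).

ii) Branching combined with linear cuts needs $2^N/(N+1)^3$ steps on one family. On another, which has only $O(N)$ variables and restraints, it needs $2^{\Omega(N)}$ steps. The cuts may have any rank and any real coefficients, and may be reused freely. On our problems the least number of steps is determined, up to a polynomial factor, by the treewidth of a graph (Theorems 2 and 4).

iii) For each fixed $r$ and $\varepsilon>0$ there is a family on which $2^{(1-\varepsilon)N}$ steps are needed, even if the cuts are polynomial inequalities of degree $r$ in all the variables (Theorem 3).

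The last two results also hold for bounded mixed 0–1 linear programs with $N$ binary variables. None of them uses an unproved complexity hypothesis.

The two-level problem is NP-hard [11], even with one policy variable [12], but this gives no unconditional bound on any method. Unconditional bounds have come mainly from integer programming. Pudlák [13] and Dash [14] obtained them for Chvátal–Gomory and split cuts, and Gläser and Pfetsch [15] for branching on general disjunctions. These bounds have the form $2^{N^c}$ with $c<1$. Dadush and Tiwari [16] and Dey, Dubey and Molinaro [17] obtained bounds near $2^N$ for general branching, but without cuts in the continuous variables.

The work closest to ours is that of Garg, Göös, Kamath and Sokolov [18], which allows any sound deduction from two linear inequalities. It uses polynomially many copies of each variable and loses a constant factor in the exponent. For nonlinear inequalities, the bounds of Beame, Pitassi and Segerlind [19] require that derived inequalities not be reused. We know of no earlier superpolynomial bound for mixed 0–1 linear programs when such inequalities may be reused.

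Several ingredients are borrowed:

- Our problems combine a conservation law on a graph, in the manner of Tseitin [20], with selection among copies of a variable, as in [21, 18].
- The way the inner problem enforces a 0–1 choice is standard [22].
- The overall count follows Haken [23], and Lemma 2 is a pursuit argument of the kind used in [24, 25].
- Lemma 1 is related to the use of anti-concentration in [26].

What we add is a large shift of the unselected copies, together with two counts of the bases on which one inequality can be useful.

Three restrictions should be kept in mind. The results concern the worst case. The problems contain one exponentially large number, which has polynomially many digits. Finally, branching is confined to the variables of the inner problem and its optimality conditions, including the policy variables that enter it. In a mixed 0–1 program this means the binary variables. Within these variables any case distinction is allowed.

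## 2. GEOMETRY OF A FAMILY OF TWO-LEVEL PROBLEMS

### 2.1 Problem Definition

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, and let $b\ge1$ be an integer. Put

$$q=2^b,\qquad N=nb,\qquad K=2|E|q,\qquad M=2^{7NK}.$$

The vertices may be thought of as regions that trade along the edges. Each region has $q$ alternative *plans*, labelled by $\sigma\in\{0,1\}^b$. The policy variables are:

- $p_{j\sigma k}$, the net export from $j$ to a neighbor $k$ under plan $\sigma$ (there are $K$ of these);
- $x_j\in[0,1]^b$, which chooses the plan of region $j$;
- $\theta$, a surplus that every region is to achieve.

We also write $x_i$, $i=1,\dots,N$, for the individual coordinates of $x$. The distance

$$d_{j\sigma}(x)=\sum_{l:\ \sigma_l=0}x_{jl}+\sum_{l:\ \sigma_l=1}(1-x_{jl})$$

is affine in $x$.

**Q1** – Choose $x,\theta,p$ to maximize

$$f_2=\theta-M\sum_{i=1}^N y_i$$

subject to

$$\theta-\sum_{k:\ jk\in E}p_{j\sigma k}\le M\,d_{j\sigma}(x)\qquad\text{for all } j,\ \sigma, \tag{1}$$

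$$p_{j\sigma k}+p_{k\rho j}\le M\,d_{j\sigma}(x)+M\,d_{k\rho}(x)\qquad\text{for all } jk\in E,\ \sigma,\ \rho, \tag{2}$$

$$0\le\theta\le1,\qquad 0\le x_i\le1,\qquad -M\le p_{j\sigma k}\le M, \tag{3}$$

where the behavioral vector $y$ maximizes $\sum_i y_i$ subject to

$$0\le y_i\le x_i,\qquad y_i\le1-x_i. \tag{4}$$

The data have length polynomial in $n$ and $q$. The two objectives are opposed in $y$, so Q1 is also a max-min problem in the sense of Falk [2].

### 2.2 Related Problems

**Q2** – Maximize $f_2$ over all variables, subject to (1)–(4).

This is the linear program in which the policy maker also controls $y$. Its value is 1, attained at $x_i=\tfrac12$, $y=0$, $p=0$, $\theta=1$.

**Q3** – Solve Q2 with $x\in\{0,1\}^N$.

Here (4) forces $y=0$, and we have an ordinary mixed 0–1 program.

### 2.3 Bases and Optimal Solutions

To put Q1 in the form of [1], translate $p$ by $M$ and give each inequality a disposal activity. In a row without $y$, that activity belongs to every behavioral basis. The remaining rows are

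$$y_i+s_i=x_i,\qquad y_i+s_i'=1-x_i .$$

A behavioral basis is a BOB, that is, dual feasible, exactly when it contains $y_i$ and one of $s_i,s_i'$ for each $i$. Write $z_i=1$ if it contains $s_i$, and $z_i=0$ otherwise. There are thus $2^N$ BOBs $B_z$. We also regard $z$ as a list $(z_1,\dots,z_n)$ of plans, and call the plans $(j,z_j)$ *selected*.

The response $y_i=\min(x_i,1-x_i)$ is unique. If $B_z$ is feasible at $x$, then

$$d_{jz_j}(x)=\delta_j,\qquad\text{where }\ \delta_j=\sum_{l}y_{jl}. \tag{5}$$

Add all the restraints (1) and (2) that involve only selected plans. The variables $p$ cancel, leaving

$$n\theta\le M\sum_j(1+\deg j)\,\delta_j\le nM\sum_i y_i. \tag{6}$$

Hence $f_2\le0$. Equality holds at $x=z$, $p=0$, $\theta=0$. Both Q1 and Q3 therefore have value 0.

The regions cannot all have a surplus, but all except one can. A *flow with deficit at $h$* is a system of integers $\varphi_{jk}=-\varphi_{kj}$ on the edges such that $\sum_k\varphi_{jk}=1$ for every $j\ne h$. We use two facts about such flows:

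- Sending one unit from each vertex to $h$ along a spanning tree gives one with all $|\varphi_{jk}|\le n$.
- Sending $n$ further units along a path from $h$ to $h'$ moves the deficit to $h'$.

### 2.4 Geometry of T-Sets

A *T-set for the bound $t$* is any set $T$ of behavioral activities such that every feasible solution of Q2 with $f_2>t$ has a member of $T$ at a positive level. It excludes the BOBs that are disjoint from it. The sets $T^1$ and $T^3$ of [1] are of this kind, as is every valid tightening of them. The sets $T^2$ of [1] exclude no BOB. The search ends only when every BOB has been excluded.

Let $t<1$, and suppose that $T$ is disjoint from both $B_z$ and $B_{z'}$, where $z_h\ne z'_h$. Take a flow $\varphi$ with deficit at $h$ and entries at most $n$ in absolute value. Put

$$x=\tfrac12(z+z'),\qquad y=0,\qquad\theta=1,\qquad p_{jz_jk}=\varphi_{jk},$$

with all other entries of $p$ equal to zero.

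A restraint (1) or (2) with right side zero involves only plans $(j,\sigma)$ with $\sigma=z_j=z_j'$. In particular $j\neq h$, so it holds. Every other such restraint has right side at least $M/2$, and also holds. This solution of Q2 has $f_2=1$, and its positive behavioral activities all lie in $B_z\cup B_{z'}$. That contradicts the definition of $T$, and we have proved:

**Theorem 1**

*In Q1, a T-set for a bound $t<1$ excludes at most one BOB. Every search by T-sets therefore generates at least $2^N$ of them.*

This midpoint argument is of a familiar type [16, 17]. It says nothing about methods that keep inequalities in the continuous variables and build on them. Section 4 shows that such methods can be exponentially better.

## 3. ALGORITHMIC PRINCIPLES

### 3.1 Two Definitions

Write $w=(\theta,p)$. Let $v$ consist of $x$, $y$, the dual variables of (4), and the basis indicators $z$. Let $\mathcal V$ be the set of $v$ for which $x\in[0,1]^N$, the vector $y$ and the dual variables are optimal at $x$, and the part of $B_z$ in the rows (4) is feasible at $x$. For Q3, take $v=(x,y)$ and $\mathcal V=\{0,1\}^N\times\{0\}$.

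In both cases $\mathcal V$ contains, for each $z\in\{0,1\}^N$, an integer point $v(z)$ with $x=z$ and $y=0$, and $v(z)$ is affine in $z$. For Q1 we use the dual solution belonging to $B_z$. The lower bounds need nothing else about $\mathcal V$.

**Statement.** A statement is a pair $(D,f)$, where $D$ is any subset of $\mathcal V$. It asserts that $f(v,w)\le0$ whenever $v\in D$. It is *violated* at $(v,w)$ if $v\in D$ and $f(v,w)>0$.

The statement has *degree $r$* if $f$ is the sum of a polynomial of degree at most $r$ in $(v,w)$ and an arbitrary real function $a_0(v)$. Statements of degree 1 are called *linear*.

**Derivation.** A derivation of the bound $t$ is a finite list of statements ending with $(\mathcal V,\ f_2-t)$. Each entry is one of the following.

(a) *Initial:* one of the restraints (1)–(4), or the cutoff $f_2\ge t$, with $D=\mathcal V$.

(b) *Inference:* every point that violates it also violates one of two named earlier entries, its premises.

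(c) *Merger:* it is $(D,f)$, where $D$ is covered by the sets $D'$ of earlier entries $(D',f)$ with the same $f$.

The *length* $L$ is the number of inferences. Mergers are free. There is no charge for finding an inference or for checking it.

### 3.2 Methods That Produce Derivations

By Farkas' lemma and Carathéodory's theorem, a linear consequence of a linear system follows from a nonnegative combination of its rows. The number of rows needed is at most one more than the number of variables. Adding them one at a time takes $O(K+N)$ inferences. This is the cost of one linear program, however many cuts it contains.

i) *T-sets and logical Benders cuts* [1, 5]. Each is the statement $f_2\le t$ on a subset of $\mathcal V$, and comes from one linear program. The proof that the master problem is infeasible is a single merger.

ii) *Branching and disjunctive cuts* [3, 4, 7]. For a disjunction in $v$ with $s$ terms, we derive the desired inequality on each term and then merge. The cost is that of $s$ linear programs. This covers complementarity branching, branching on general integer disjunctions, and Gomory mixed-integer, split and lift-and-project cuts. Cuts may be local or global.

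iii) *Inequalities from the inner problem* [6]. An inequality in $v$ alone that holds on $D$ takes one inference.

iv) *Lovász–Schrijver cuts* [8], formed by multiplying by the binary variables, with or without the semidefinite condition. Such a cut is a sum of terms $z_ig_i+(1-z_i)g_i'$ and a term in $z$ alone, where $g_i\le0$ and $g_i'\le0$ follow from the current system. The products of $z_i$ with $w$ must cancel, so $g_i$ and $g_i'$ have the same coefficients on $w$. Each term is therefore a linear statement.

v) *Reformulation-linearization and sums of squares* [9, 10]. The sum or product of two known nonnegative quantities is nonnegative, and so is a square. Each of these facts is an inference. A certificate of fixed degree $r$ thus costs polynomially many inferences. Its conclusion may be kept in nonlinear form and used again.

The first four kinds of method produce linear statements. The fifth produces statements of degree $r$.

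### 3.3 Test Points

Fix a derivation of a bound $t<1$ by statements of degree $r$, where $1\le r\le N$. We may assume $L\le2^N$, since otherwise the bounds below hold already. Put

$$R=n(2^N+1),\qquad U=2^{6NK}.$$

A *table* is an integer vector $\psi=(\psi_{j\sigma k})$ with entries in $[-R,R]$. A *shift* is a vector $\xi\in\{1,\dots,U\}^K$. Given the shift, the *test point* of $z$ and $\psi$ is

$$v=v(z),\qquad\theta=1,\qquad p_{j\sigma k}=\psi_{j\sigma k}+\xi_{j\sigma k}\,d_{j\sigma}(z). \tag{7}$$

Thus the selected plans take their values from the table, and the others are displaced. Note that (7) is affine in $(z,\psi)$.

At a test point, $f_2=1$ and $|p_{j\sigma k}|\le(b+1)U$. The left sides of (1) and (2) are at most $n(b+1)U\le M$. Consequently:

> The only initial statements that a test point can violate are those restraints (1) and (2) in which every plan is selected. (8)

**Lemma 1**

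*There is a shift with the following property. Let $f$ occur in the conclusion or a premise of an inference, and fix any $z$. Then whether $f>0$ at the test point of $z$ and $\psi$ depends only on the selected entries of $\psi$.*

**Proof**

Choose $\xi$ uniformly at random. Fix $f$, $z$ and $\psi$, and replace the unselected entries of $\psi$ by zero, one at a time.

Consider the replacement of an entry $\psi_e$, and fix every coordinate of $\xi$ except $\xi_e$. As a function of $p_e$ alone, $f$ is a polynomial of degree at most $r$. If it is identically zero, nothing changes. Otherwise the truth of $f>0$ can change only if a root lies in the closed interval between $d\xi_e$ and $d\xi_e+\psi_e$. Here $d\ge1$ is the distance appearing in (7). Each root accounts for at most $R+1$ values of $\xi_e$.

The probability that any replacement changes the truth value is therefore at most $Kr(R+1)/U$.

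There are at most $3\cdot2^N$ functions, $2^N$ choices of $z$, and $(2R+1)^K$ tables. Since $N\ge2$ and $K\ge4$, we have

$$2R+1\le8^N,\qquad 3NK\le2^{NK},\qquad 32^N<2^{2NK}.$$

The total probability of a change is thus at most

$$\frac{3NK\cdot32^N\cdot2^{3NK}}{U}<1 .$$

Some shift therefore produces no change at all. ∎

We fix such a shift from now on.

### 3.4 Moving the Deficit

Let $\Phi$ be the set of integer vectors $\varphi=(\varphi_{jk})$, indexed by ordered pairs of neighbors, with entries in $[-R,R]$. These vectors need not be flows. *Block $j$* of $\varphi$ consists of the entries with first index $j$. Given $z$, we identify $\varphi$ with the table that has $\psi_{jz_jk}=\varphi_{jk}$ and zeros elsewhere.

Let $X(f,z)$ be the set of vertices $j$ for which there are two vectors in $\Phi$, differing only in block $j$, with $f>0$ at one test point and $f\le0$ at the other. Since $\Phi$ is the product of its blocks, the truth of $f>0$ depends only on the blocks in $X(f,z)$.

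Let $\tau$ be the treewidth of $G$. By the theorem of Seymour and Thomas [24], each set $X$ of at most $\tau$ vertices can be assigned a nonempty connected component $\beta(X)$ of $G-X$ in such a way that

$$X\subseteq Y\ \text{ and }\ |Y|\le\tau\quad\Longrightarrow\quad\beta(Y)\subseteq\beta(X). \tag{9}$$

For the complete graph, $\tau=n-1$ and we may simply take $\beta(X)=V\setminus X$.

Call an inference, with functions $f,f',f''$ in its conclusion and premises, *wide at $z$* if

$$|X(f,z)\cup X(f',z)\cup X(f'',z)|>\tau .$$

**Lemma 2**

*For every $z$, some inference is wide at $z$.*

**Proof**

Suppose that none is. We walk backwards through the derivation, carrying a flow $\varphi$ with deficit at a vertex $h$. We maintain two conditions:

- the current statement $(D,f)$ is violated at the test point of $z$ and $\varphi$;
- $|X(f,z)|\le\tau$ and $h\in\beta(X(f,z))$.

The last statement is violated at every test point. Its set $X$ is therefore empty, and $\beta(\emptyset)=V$. We start there, with any flow whose entries are at most $n$ in absolute value.

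At a merger, pass to an earlier statement with the same $f$ whose domain contains $v(z)$. Both conditions persist.

At an inference, let $X,X',X''$ be the sets of the conclusion and the premises, and let $Y$ be their union. By assumption $|Y|\le\tau$. Choose $h'\in\beta(Y)$. By (9), both $h$ and $h'$ lie in the connected set $\beta(X)$.

Move the deficit to $h'$ along a simple path in $\beta(X)$. This alters no block in $X$, so the conclusion is still violated. Hence one of the premises is violated, and we pass to it. By (9), $h'$ lies in both $\beta(X')$ and $\beta(X'')$, so the second condition persists as well.

Each inference changes an entry of $\varphi$ by at most $n$. The entries therefore never exceed $n(L+1)\le R$ in absolute value, and $\varphi$ remains in $\Phi$.

The walk ends at a violated initial statement. Since $\varphi$ is a flow with deficit at $h$, (8) shows that this statement is restraint (1) for the plan $(h,z_h)$. The set $X$ of that restraint contains $h$. This contradicts $h\in\beta(X)$. ∎

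It remains to show that one inference can be wide for only a few $z$.

### 3.5 Linear Statements

**Theorem 2**

*Let $G$ have treewidth $\tau$. Every derivation of a bound $t<1$ for Q1 or Q3 by linear statements has length*

$$L\ \ge\ \frac{q^{\tau+1}}{(n+1)^3}.$$

**Proof**

Let $f$ occur in an inference. Let $\omega_{j\sigma}$ be the largest absolute coefficient in $f$ of the variables $p_{j\sigma k}$. These numbers do not depend on $z$. Given $z$, let $A$ be the largest $\omega_{j\sigma}$ among the unselected plans, and put

$$H(f,z)=\{(j,\sigma):\ \omega_{j\sigma}>A\}.$$

Every plan in $H(f,z)$ is selected, so this set has at most $n$ members. The sets $\{(j,\sigma):\omega_{j\sigma}>A\}$ are nested as $A$ varies. Hence $H(f,z)$ takes at most $n+1$ values as $z$ varies.

We claim that

$$j\in X(f,z)\quad\Longrightarrow\quad(j,z_j)\in H(f,z). \tag{10}$$

Let $j\in X(f,z)$. Moving between the two vectors in the definition by unit changes, we find a $\varphi\in\Phi$ at which a unit change in one entry of block $j$ reverses the truth of $f>0$. That change alters $f$ by at most $\omega_{jz_j}$.

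Suppose that $\omega_{jz_j}\le A$. Leave $\varphi$ as it is, and instead set to $\pm1$ an unselected table entry whose coefficient has absolute value $A$. With the right sign, this moves $f$ at least as far in the same direction. It therefore reverses the truth of $f>0$, contrary to Lemma 1. This proves (10).

Now fix an inference. The union of its three sets $H$ takes at most $(n+1)^3$ values. If the inference is wide at $z$, then by (10) this union specifies $z_j$ at $\tau+1$ or more vertices. The inference is therefore wide for at most $(n+1)^3q^{\,n-\tau-1}$ choices of $z$. By Lemma 2, all $q^n$ choices must be accounted for. ∎

Take $b=1$, so that $N=n$. The complete graph gives

$$L\ \ge\ \frac{2^N}{(N+1)^3}.$$

There are also connected graphs of bounded degree with treewidth $\Omega(n)$, namely expanders [27]. They give problems with $O(N)$ variables and restraints for which $L\ge2^{\Omega(N)}$.

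### 3.6 Polynomial Statements

In a polynomial statement the coefficients of $p$ vary with $z$ and with $p$ itself, so the preceding count fails. We use the theorem of Erdős and Rado [28] instead. It says that a family of more than $n!\,s^n$ sets of size $n$ contains a *sunflower* with $s+1$ members, that is, $s+1$ sets whose pairwise intersections are all equal.

**Theorem 3**

*Let $G$ be complete and let $1\le r\le N$. Every derivation of a bound $t<1$ for Q1 or Q3 by statements of degree $r$ has length*

$$L\ \ge\ \frac{2^N}{\big(3n\,(N+n^2)^r\big)^n}.$$

**Proof**

Put $\Delta=(N+n^2)^r$. By Lemma 2, it suffices to show that each inference is wide for at most $n!\,(3\Delta)^n$ choices of $z$. Suppose that some inference is wide for more.

Regard each such $z$ as the set of its $n$ selected plans. These sets contain a sunflower with $3\Delta+1$ members. Its members agree on some set $C$ of vertices, and at each vertex outside $C$ their plans are all different. Since the members are distinct, there is a vertex $j\notin C$.

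Here $\tau=n-1$, so at a wide inference the three sets $X$ cover $V$. Hence one of its three functions, say $f$, satisfies $j\in X(f,z)$ for at least $\Delta+1$ members of the sunflower. Call them $z^0,\dots,z^\Delta$.

For each $i$, choose $\varphi^{i+},\varphi^{i-}\in\Phi$, differing only in block $j$, such that $f>0$ at the test point of $(z^i,\varphi^{i+})$ and $f\le0$ at that of $(z^i,\varphi^{i-})$.

Let $I$ be any subset of $\{0,\dots,\Delta\}$. For $\varphi\in\Phi$ define a table $\psi^I(\varphi)$ as follows.

- For $k\in C$, the common plan of vertex $k$ receives block $k$ of $\varphi$.
- For $k\notin C$, the plan $(k,z^i_k)$ receives block $k$ of $\varphi^{i+}$ if $i\in I$, and block $k$ of $\varphi^{i-}$ otherwise.
- All remaining entries are zero.

The second rule involves no conflict, because the plans $(k,z_k^i)$ are all different.

Let $g_I(z,\varphi)$ be the value of $f$ at the test point of $z$ and $\psi^I(\varphi)$. By (7), this point is affine in $(z,\varphi)$. So $g_I$ belongs to the space $\mathcal P$ spanned by $a_0(v(z))$ and the polynomials of degree at most $r$ in $(z,\varphi)$. This space does not depend on $I$, and

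$$\dim\mathcal P\ \le\ (N+n(n-1)+1)^r+1\ \le\ \Delta .$$

Consider the points $P_i=(z^i,\varphi^{i+})$. The vectors $\varphi^{i+}$ and $\varphi^{i-}$ agree on the blocks in $C$. Hence the entries of $\psi^I(\varphi^{i+})$ selected by $z^i$ form exactly $\varphi^{i+}$ if $i\in I$, and exactly $\varphi^{i-}$ otherwise. By Lemma 1 the unselected entries do not matter. Thus, for every $I$,

$$g_I(P_i)>0\quad\Longleftrightarrow\quad i\in I. \tag{11}$$

We finish with a standard dimension argument [29]. There are more points $P_i$ than dimensions of $\mathcal P$. So there are numbers $c_i$, not all zero, with

$$\sum_i c_i\,g(P_i)=0\qquad\text{for every }g\in\mathcal P.$$

After a change of sign if necessary, some $c_i$ is positive. Take $I=\{i:c_i>0\}$. By (11), every term $c_i\,g_I(P_i)$ is nonnegative and at least one is positive. This is a contradiction. ∎

**Corollary**

*For every fixed $r\ge1$ and $\varepsilon>0$, there is an infinite family of problems Q1 and Q3, with data of length polynomial in $N$, on which every derivation of a bound $t<1$ by statements of degree $r$ has length at least $2^{(1-\varepsilon)N}$.*

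**Proof**

Take $G$ complete and $b=\lceil(2r+2)\varepsilon^{-1}\log_2n\rceil$. Then $q$ is polynomial in $n$. For large $n$ we have $N\le n^2$ and $3\cdot2^r\le n$, so

$$3n(N+n^2)^r\le n^{2r+2}\le2^{\varepsilon b}.$$

Now apply Theorem 3. ∎

## 4. AN ALGORITHM

We next show that Theorem 2 is correct up to a polynomial factor for every $G$.

For $S\subseteq V$, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$. Given a numbering of the vertices, let $S_j$ be the component containing $j$ in the subgraph induced by $\{1,\dots,j\}$. By the characterization of treewidth through elimination orderings [30], the numbering can be chosen so that $|\partial S_j|\le\tau$ for every $j$. Each component of $S_j\setminus\{j\}$ is a set $S_i$ with $i<j$, and $S_n=V$.

For $S=S_j$ and each assignment $\sigma$ of plans to $\partial S$, we derive

$$|S|\,\theta+\sum_{\substack{i\in S,\ k\in\partial S\\ ik\in E}}p_{k\sigma_ki}\ \le\ M\sum_{i\in S}\delta_i+M\sum_{\substack{ik\in E\\ \text{meeting }S}}(\delta_i+\delta_k), \tag{12}$$

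on the domain where $z$ agrees with $\sigma$. For Q3, read $x$ for $z$.

**Step 1.** Set $j=1$.

**Step 2.** For each assignment of plans to $\partial S_j\cup\{j\}$, add together:

- restraint (1) for $j$;
- the restraints (2) for the edges from $j$ to $\partial S_j$;
- the statements (12) for the components of $S_j\setminus\{j\}$.

Use (5) to replace each distance by the corresponding $\delta$.

**Step 3.** The variables $p_{j\sigma_jk}$ have cancelled, and the result is (12) for $S_j$. It does not depend on the plan $\sigma_j$. Merge over the $q$ values of $\sigma_j$.

**Step 4.** If $j<n$, increase $j$ by one and go to Step 2. Otherwise (12) is the first inequality of (6), on the whole of $\mathcal V$. Infer $f_2\le0$ and stop.

For each assignment, Step 2 adds at most $1+\deg j$ inequalities, and so uses at most $\deg j$ inferences. There are at most $q^{\tau+1}$ assignments. Together with Theorem 2, this gives:

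**Theorem 4**

*Let $G$ be connected with treewidth $\tau$, and let $0\le t<1$. The least length of a derivation of the bound $t$ for Q1 or Q3 by linear statements lies between*

$$\frac{q^{\tau+1}}{(n+1)^3}\qquad\text{and}\qquad 2|E|\,q^{\tau+1}+1 .$$

## 5. REMARKS

**Tolerances.** The lower bounds hold for every $t<1$. A short derivation cannot close any part of the gap between Q2 and Q1. Knowing an optimal solution in advance does not help, since the cutoff is among the initial statements.

**Integrality.** Every test point is integral. Theorems 2 and 3 therefore remain true if $\theta$ and $p$ are declared integer and inferences need only be sound at integer points. They do not extend to a model in which these variables are replaced by their binary digits. We claim nothing about pure 0–1 programs.

**The large number.** If we use $Mx$ and $My$ as variables, every coefficient in the matrix and objectives of Q1 becomes $0$ or $\pm1$, and $M$ appears only on the right-hand side. Lemma 1 does need $M$ to be exponentially large.

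**New variables.** An auxiliary variable defined as a polynomial in $(v,w)$ is covered by substitution, at the cost of a higher degree. Unrestricted new variables are not covered. Indeed, the selected export $p_{jz_jk}$ is a polynomial of degree $b+1$ in $(z,p)$. With it, the argument for (6) becomes a derivation of polynomial length. This is why the family in the Corollary depends on $r$. The theorems concern a class of methods, and the problems themselves are easy once their structure is recognized.

**Other methods.** We do not cover branching on $\theta$, on $p$, or on the disposal activities of rows that contain them. Nor do we cover arguments that discard feasible solutions by symmetry.

## 6. NUMERICAL EXAMPLE

Take Q3 with $b=1$ on the path $1-2-3$. Here $d_{j0}=x_j$ and $d_{j1}=1-x_j$. By Theorem 1, the corresponding two-level problem needs eight T-sets.

Adding (1) for the plan $(1,\sigma)$ to (2) for the plans $(1,\sigma)$ and $(2,\rho)$ gives

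$$\theta+p_{2\rho1}\le2M\,d_{1\sigma}+M\,d_{2\rho}.$$

One of $d_{10},d_{11}$ is zero. Splitting on $x_1$ therefore yields two lift-and-project cuts:

$$\theta+p_{2\rho1}\le M\,d_{2\rho},\qquad\rho=0,1.$$

Splitting on $x_3$ yields two more:

$$\theta+p_{2\rho3}\le M\,d_{2\rho},\qquad\rho=0,1.$$

Adding these to (1) for vertex 2, we obtain $\theta\le Mx_2$ and $\theta\le M(1-x_2)$. A split on $x_2$ now gives $\theta\le0$, the fifth cut.

On a path with $n$ vertices the same procedure uses $2n-1$ cuts, while $2^n$ T-sets are needed.

Now add the edge $1-3$. Eliminating vertex 1 produces four cuts,

$$\theta+p_{2\rho1}+p_{3\kappa1}\le M\,d_{2\rho}+M\,d_{3\kappa},\qquad\rho,\kappa\in\{0,1\}.$$

Each must be checked for both values of $x_1$. The procedure has thus examined all eight cases before it leaves the first vertex. Theorem 2 shows that on larger complete graphs no choice of linear cuts saves more than a polynomial factor.

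## 7. CONCLUSION

As a worst-case guarantee, the conjecture of Candler and Townsley fails: even the tightest T-sets may exclude only one basis each. Cuts in the continuous variables can save an exponential factor, and on our problems treewidth measures that saving. For complete graphs, however, branching with linear cuts is within a polynomial factor of complete enumeration. For each fixed degree, there are problems on which polynomial cuts save only an arbitrarily small fraction of the exponent.

Two questions remain open. One is whether the same exponents hold when all numbers in the problem are polynomially bounded. The other is whether they survive branching on every continuous variable.
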